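# Nonparametric Regression with an Arbitrary Design: Minimax Risk and Consistency of Bounded Linear Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $y_i=f(t_i)+\varepsilon_i$, where $f$ belongs to the Sobolev space $W_2^s(R^d)$, $s>d/2$, and the errors are i.i.d. with mean zero, finite variance and finite Fisher information. Nothing is assumed about the fixed points $t_i$. We show that the minimax risk over a ball, for every bounded linear functional of $f$, is given by an explicit recursion on matrices of a fixed size, up to factors depending only on $s$, $d$ and the error distribution. The same recursion yields one linear estimate of $f$ which attains this order of risk for all functionals at once. For a fixed ball and noise level and at most $n$ observations, it takes $O(\log n)$ operations to add an observation or to evaluate the estimate at a point. For an infinite design, the limit of the recursion determines all the consistently estimable bounded linear functionals. It also gives a criterion for derivatives which replaces, in any dimension, the limiting points of Li (1982a). As by-products we obtain a preconditioner for Matérn covariance matrices with condition number bounded over all designs, and a formula, up to constant factors, for the least $W_2^s$ norm of a function interpolating finitely many data.

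AMS Subject Classification: Primary 62G08; Secondary 62C20, 46E35, 65F08.

Keywords and Phrases: Arbitrary design, consistency, information matrix, kriging, minimax risk, Sobolev space, Whitney extension problem.

## 1. Introduction.

When the levels of a regression experiment are not under our control, we must first find out what they allow us to estimate, and how well. With finitely many parameters the information matrix answers both questions, and Wu (1980) read off from it the directions in which least squares is consistent. Li (1982a) treated a parameter in a Hilbert space and allowed all estimators. For a smooth curve on an interval, his result becomes a statement about the design alone: $f^{(k)}(x)$ is consistently estimable if and only if $\sum(t_i-x)^{2k}$ diverges over every neighborhood of $x$.

We take up this problem in $d$ variables, and for finite samples as well as infinite ones. The model is

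$$(1.1)\qquad y_i=f(t_i)+\varepsilon_i,\qquad f\in W=W_2^s(R^d),\quad s>d/2,$$

where $t_1,t_2,\ldots$ are arbitrary fixed points of $R^d$, repetitions allowed. The norm is $\|f\|=\|f\|_s$, where $\|f\|_u^2=\int(1+|\xi|^2)^u|\mathcal Ff(\xi)|^2d\xi$ and $\mathcal F$ is the unitary Fourier transform. For $\lambda>0$, $y\in R^n$ and a bounded linear functional $T$, put

$$(1.2)\qquad S(f,y)=\lambda\|f\|^2+\sum_{i=1}^n(y_i-f(t_i))^2,\qquad \omega_n(T)^2=\sup\{T(f)^2:S(f,0)\le1\}.$$

It is well known that $\omega_n(T)$ governs the minimax risk, and that the smoothing spline, which minimizes $S(\cdot,y)$, attains it in order (Li 1982b, Donoho 1994). But (1.2) is a variational problem whose solution involves the inverse of a dense $n\times n$ matrix. It does not show how the design builds up information. Explicit rates are available when the design is close to uniform (Stone 1980, Utreras 1988) or, on the line, has a regularly varying density (Gaïffas 2005). For general designs in the plane, even the obvious analogue of Li's criterion is false; see Example 1.

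The obstacle is a Whitney extension problem: we have to decide which smooth functions can be small on a given set. Fefferman and Klartag (2009) gave a solution in $O(n\log n)$ operations for the $C^m$ norm. Fefferman, Israel and Luli (2014, 2016) did so for the Sobolev spaces with exponent $p>d$, and Drake (2023) studied approximate fitting in that range. For the Hilbert spaces used in spline smoothing and kriging, the restriction $p>d$ leaves only $d=1$. Fast kriging methods have a related limitation. The error bounds of Schäfer, Katzfuss and Owhadi (2021), for instance, depend on the ratio of the largest gap in the design to its smallest spacing.

Section 2 solves (1.2), up to constant factors, for every design, every $d$ and every $s>d/2$. We start from the information matrices of local polynomial regression on small overlapping cubes. These are passed to larger cubes by a matrix form of the series and parallel laws for conductances. Theorem 2.1 expresses the risk of every functional through the resulting matrices and gives an estimate which attains it.

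The ingredients of the proof are old. Exact elimination on a tree is due to Chou, Willsky and Benveniste (1994). The closest earlier idea is that of Irving, Fieguth and Willsky (1997), who copied each observation to several leaves of an overlapping tree and averaged the results, in order to remove blocky artifacts. The description of Sobolev norms by B-splines is classical (DeVore and Popov 1988). Comparing two quadratic problems through a lifting map and an averaging map is the fictitious space argument of numerical analysis (see Oswald 1994). What appears to be new is that, with polynomial states and B-spline weights, the tree problem is equivalent to (1.2) *uniformly over all designs*, and that its solution needs only one small matrix per cube.

Section 3 discusses the theorem and applies it to kriging and interpolation. Section 4 lets $n\to\infty$ and characterizes the consistently estimable functionals. Two standard estimates are proved in the Appendix.

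## 2. Main results.

Throughout, $C$ denotes a positive constant depending only on $s$ and $d$, and $a\asymp b$ means $a/C\le b\le Ca$. For a symmetric matrix $M$ we write $M[u]=u'Mu$. The statistical statements use Li's assumption:

(2.1) The $\varepsilon_i$ are i.i.d. with mean $0$, variance $\sigma^2<\infty$, and an absolutely continuous density with finite Fisher information $\mathcal I$.

Let $m$ be the integer part of $s$, and let $\mathcal P$ be the space of polynomials on $R^d$ of degree at most $m$. Let $\phi(x)$ be the column vector of its monomials. We identify a polynomial with its coefficient vector, so that $P(x)=\phi(x)'P$.

Put $N=m+2$, and let $b$ be the B-spline obtained by convolving $N$ copies of the indicator of $[0,1]$. For $j\ge0$ and $l\in Z^d$, call $Q=2^{-j}(l+[0,N]^d)$ a *cell* of level $j(Q)=j$, and put
$$\chi_Q(x)=\prod_{a=1}^d b(2^jx_a-l_a).$$
This function is nonnegative and vanishes off $Q$. It is of class $C^m$, with bounded weak derivatives of order $m+1$. The *children* of $Q$ are the cells $R=2^{-j-1}(2l+k+[0,N]^d)$ with $k\in\{0,\ldots,N\}^d$. They lie in $Q$ and cover it. For a child put $p(Q,R)=\prod_a2^{1-N}\binom N{k_a}$, and otherwise put $p(Q,R)=0$. The standard B-spline identities are

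$$(2.2)\qquad \sum_{j(Q)=j}\chi_Q=1,\qquad \chi_Q=\sum_Rp(Q,R)\chi_R,\qquad \sum_Qp(Q,R)=1\ \text{ if } j(R)\ge1.$$

The last holds because the even and the odd binomial coefficients each sum to $2^{N-1}$.

Fix $\lambda>0$ and any integer $J\ge0$ such that

$$(2.3)\qquad n\le\lambda\,2^{(2s-d)J}.$$

To each cell we attach the matrices

$$(2.4)\qquad \Lambda_Q=\lambda\,4^{sj(Q)}\int_Q\phi\phi'\,dx,\qquad A_Q=M_Q+\Lambda_Q,\qquad K_Q=A_Q^{-1}\Lambda_Q,$$

where the *information matrices* $M_Q$ are defined from fine levels to coarse ones by

$$(2.5)\qquad M_Q=\begin{cases}0,&j(Q)>J,\\ \sum_{i=1}^n\chi_Q(t_i)\phi(t_i)\phi(t_i)',&j(Q)=J,\\ \sum_Rp(Q,R)\,M_R(M_R+\Lambda_R)^{-1}\Lambda_R,&j(Q)<J.\end{cases}$$

They are symmetric and nonnegative definite, because $M_RK_R=\Lambda_R-\Lambda_RA_R^{-1}\Lambda_R$ and

$$(2.6)\qquad (M_RK_R)[P]=\min_{U\in\mathcal P}\{M_R[U]+\Lambda_R[U-P]\}.$$

Next define column vectors $\psi_Q$ of functions in $W$, supported in $Q$, by

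$$(2.7)\qquad \psi_Q=\chi_Q\phi\ \text{ if } j(Q)\ge J,\qquad \psi_Q=\sum_Rp(Q,R)K_R'\psi_R\ \text{ if } j(Q)<J.$$

Put $z_Q=\sum_{i=1}^ny_i\psi_Q(t_i)$ if $j(Q)\le J$, and $z_Q=0$ otherwise. Only finitely many $M_Q$ and $z_Q$ are nonzero. Finally, with $T$ applied to vectors componentwise, set

$$(2.8)\qquad V_n(T)=\sum_QA_Q^{-1}[T(\psi_Q)],\qquad \hat f_n=\sum_Q\psi_Q'A_Q^{-1}z_Q,\qquad q(y)=\sum_{i=1}^ny_i^2-\sum_QA_Q^{-1}[z_Q].$$

By an operation we mean an arithmetic operation, the taking of an integer part, or a table look-up.

**Theorem 2.1.** *Let $s>d/2$ and $\lambda>0$, let $t_1,\ldots,t_n\in R^d$ be arbitrary, and let $J$ satisfy (2.3). Then the following hold for every $y\in R^n$ and every bounded linear functional $T$ on $W$.*

(i) $\min_fS(f,y)\asymp S(\hat f_n,y)\asymp q(y)$.

(ii) $\omega_n(T)^2\asymp V_n(T)$.

(iii) *Under (1.1) and (2.1), for every $f\in W$,*
$$E(T(\hat f_n)-T(f))^2\le C(\sigma^2+\lambda\|f\|^2)V_n(T).$$

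(iv) *If in addition $\lambda=\sigma^2/\delta^2$, then, the infimum being over all estimators,*
$$\frac{V_n(T)}{C\,\mathcal I}\le\inf_{\hat T}\sup_{\|f\|\le\delta}E(\hat T-T(f))^2\le C\sigma^2V_n(T).$$

(v) *With $J$ fixed, the $M_Q$ and $z_Q$ can be updated for a new observation in $C(J+1)$ operations. From them, for any $x$ and any $|\alpha|<s-d/2$, we can compute $D^\alpha\hat f_n(x)$ in $C(J+1)$ operations. The same number suffices to compute $V_n(T)$ within a factor $C$ for $T(f)=D^\alpha f(x)$.*

For fixed $\lambda$ we may take $J=O(\log n)$. The whole fit then costs $O(n\log n)$ operations, wherever the points lie.

The cells do not form a tree, since a cell has several parents. Their lines of descent do. A *path* is a sequence $\gamma=(Q_0,\ldots,Q_j)$ in which $Q_0$ has level $0$ and each later cell is a child of the one before. We write $\gamma\to Q_j$ and $j(\gamma)=j$, and $\gamma^-$ denotes the path with its last cell removed. Symbols such as $\chi_\gamma,\Lambda_\gamma,z_\gamma$ refer to the last cell. The weight of $\gamma$ is $w_\gamma=\prod_{i<j}p(Q_i,Q_{i+1})$. By (2.2) and induction,

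$$(2.9)\qquad \sum_{\gamma\to Q}w_\gamma=1\quad\text{for every cell }Q.$$

An *array* $F=(P_\gamma)$ assigns a polynomial in $\mathcal P$ to each path. Put $\Delta_\gamma=P_\gamma-P_{\gamma^-}$, where $P_{\gamma^-}=0$ at level $0$, and define
$$\mathcal E_j(F)=\sum_{j(\gamma)=j}w_\gamma\Lambda_\gamma[\Delta_\gamma],\qquad \mathcal E(F)=\sum_{j\ge0}\mathcal E_j(F),$$
$$\mathcal D(F,y)=\sum_{j(\gamma)=J}w_\gamma\sum_{i=1}^n\chi_\gamma(t_i)(y_i-P_\gamma(t_i))^2,\qquad \mathcal S(F,y)=\mathcal E(F)+\mathcal D(F,y).$$

To turn an array into a function, put $\bar\Delta_Q=\sum_{\gamma\to Q}w_\gamma\Delta_\gamma$ and

$$(2.10)\qquad \bar F_j=\sum_{j(Q)\le j}\chi_Q\bar\Delta_Q=\sum_{j(\gamma)=j}w_\gamma\chi_\gamma P_\gamma .$$

The two expressions agree by induction, since (2.2) gives
$$\sum_{j(\gamma)=j+1}w_\gamma\chi_\gamma P_{\gamma^-}=\sum_{j(\gamma)=j}w_\gamma\chi_\gamma P_\gamma.$$
The first expression in (2.10) controls the smoothness of $\bar F_j$. The second shows that $\bar F_j(x)$ is a convex combination of the values $P_\gamma(x)$, and so controls its fit to the data. This is the reason why no condition on the design is needed.

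**Lemma 2.1.** (a) *If $\mathcal E(F)<\infty$, then $\bar F=\lim_j\bar F_j$ exists in $W$. Moreover $\lambda\|\bar F\|^2\le C\mathcal E(F)$, and $S(\bar F,y)\le C\mathcal S(F,y)$ for all $y$.*

(b) *Let $f\in W$, and let $\Pi_Qf$ be its projection on $\mathcal P$ in $L^2(Q)$. The array with $P_\gamma=\Pi_Qf$ for $\gamma\to Q$ satisfies $\bar F=f$, and $\mathcal S(F,y)\le CS(f,y)$ for all $y$.*

Proof. (a) By (2.9) and Jensen's inequality,

$$(2.11)\qquad \sum_{j(Q)=j}\Lambda_Q[\bar\Delta_Q]\le\mathcal E_j(F).$$

Lemma 1 of the Appendix now gives the convergence and the bound on $\|\bar F\|$. Together with (2.3) it also gives
$$\sup_x|\bar F(x)-\bar F_J(x)|^2\le C\lambda^{-1}2^{-(2s-d)J}\mathcal E(F)\le C\mathcal E(F)/n.$$
Jensen's inequality, applied to the second expression in (2.10), gives $\sum_i(y_i-\bar F_J(t_i))^2\le\mathcal D(F,y)$. These bounds prove (a).

(b) If $R$ is a child of $Q$, then $\Pi_Rf-\Pi_Qf=\Pi_R(f-\Pi_Qf)$. Using (2.9) and $\sum_Rp(Q,R)=2^d$, we get
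$$\mathcal E(F)\le\lambda\sum_{j(Q)=0}\int_Qf^2+C\lambda\sum_Q4^{sj(Q)}\int_Q(f-\Pi_Qf)^2\le C\lambda\|f\|^2,$$
by Lemma 2 of the Appendix. The same lemma bounds $|f-\Pi_Qf|$ on $Q$ by $C2^{-(s-d/2)j(Q)}\|f\|$. Hence $\bar F_j\to f$ uniformly, and by (2.3)
$$\mathcal D(F,y)\le2\sum_i(y_i-f(t_i))^2+Cn2^{-(2s-d)J}\|f\|^2\le CS(f,y).\qquad\square$$

The problem on the tree can be solved exactly. Call $u_\gamma=P_\gamma-K_\gamma P_{\gamma^-}$ the *innovations* of $F$. They may be prescribed freely, and they determine $F$.

**Lemma 2.2.** *For every array, with infinite values allowed,*

$$(2.12)\qquad \mathcal S(F,y)=q(y)+\sum_\gamma w_\gamma A_\gamma[u_\gamma-A_\gamma^{-1}z_\gamma].$$

*Moreover, for $0\le j\le J$,*

$$(2.13)\qquad \sum_{i>j}\mathcal E_i(F)+\mathcal D(F,0)=\sum_{j(\gamma)=j}w_\gamma M_\gamma[P_\gamma]+\sum_{j(\gamma)>j}w_\gamma A_\gamma[u_\gamma].$$

Proof. Put $\Phi_{-1}=0$, and for $0\le j\le J$ consider the finite sum
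$$\Phi_j=\sum_{j(\gamma)=j}w_\gamma\big(M_\gamma[P_\gamma]-2z_\gamma'P_\gamma\big).$$
Then $\mathcal D(F,y)=\sum y_i^2+\Phi_J$. For the matrices and the vector of any one cell, completing the square gives
$$\Lambda[P-P_0]+M[P]-2z'P=A[P-KP_0-A^{-1}z]-A^{-1}[z]+(MK)[P_0]-2(K'z)'P_0.$$
Take $P=P_\gamma$ and $P_0=P_{\gamma^-}$, multiply by $w_\gamma$, and sum over the paths of level $j\le J$. For $j(Q)<J$ we have $M_Q=\sum_Rp(Q,R)M_RK_R$ and $z_Q=\sum_Rp(Q,R)K_R'z_R$. So the last two terms sum to $\Phi_{j-1}$, and by (2.9)
$$\mathcal E_j(F)+\Phi_j=\Phi_{j-1}+\sum_{j(\gamma)=j}w_\gamma A_\gamma[u_\gamma-A_\gamma^{-1}z_\gamma]-\sum_{j(Q)=j}A_Q^{-1}[z_Q].$$
At levels beyond $J$ we have $u_\gamma=\Delta_\gamma$, $A_\gamma=\Lambda_\gamma$ and $z_\gamma=0$. Summing over all levels gives (2.12). Summing over the levels beyond $j$, with $y=0$, gives (2.13). $\square$

**Lemma 2.3.** *If $\mathcal E(F)<\infty$, then $\bar F=\sum_\gamma w_\gamma\psi_\gamma'u_\gamma$, with convergence in $W$.*

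Proof. By (2.12), $\mathcal S(F,0)=\sum w_\gamma A_\gamma[u_\gamma]$, and this is finite. By Lemma 2.1, $\bar F$ is a linear function of $F$ which is continuous for this squared norm. It therefore suffices to treat an array with a single nonzero innovation $u$, at a path $\gamma\to Q$.

If $j(Q)\ge J$, the only nonzero increment is $\Delta_\gamma=u$, so $\bar F=w_\gamma\chi_Q\phi'u=w_\gamma\psi_Q'u$.

If $j(Q)<J$, then beyond level $j(Q)$ the array agrees with the sum, over the children $R$ of $Q$, of the arrays with the single innovation $K_Ru$ at $(\gamma,R)$. The second expression in (2.10) and downward induction give
$$\bar F=\sum_Rw_\gamma p(Q,R)\psi_R'K_Ru=w_\gamma\psi_Q'u.\qquad\square$$

**Proof of Theorem 2.1.**

(i) By (2.12), the minimum of $\mathcal S(\cdot,y)$ is $q(y)$, attained when $u_\gamma=A_\gamma^{-1}z_\gamma$. For this array $\bar F=\hat f_n$, by Lemma 2.3 and (2.9). Thus Lemma 2.1(a) gives $S(\hat f_n,y)\le Cq(y)$, and Lemma 2.1(b) gives $q(y)\le C\min_fS(f,y)$.

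(ii) By both parts of Lemma 2.1,
$$\omega_n(T)^2\asymp\sup\{T(\bar F)^2:\mathcal S(F,0)\le1\}.$$
Here $T(\bar F)=\sum w_\gamma T(\psi_\gamma)'u_\gamma$, and the constraint is $\sum w_\gamma A_\gamma[u_\gamma]\le1$. The supremum is therefore $\sum_\gamma w_\gamma A_\gamma^{-1}[T(\psi_\gamma)]$, which equals $V_n(T)$ by (2.9).

(iii) Let $y_i=f(t_i)+e_i$ with a nonrandom $e\in R^n$. By (i),
$$S(\hat f_n-f,0)\le2S(\hat f_n,y)+2S(f,y)\le CS(f,y)=C(\lambda\|f\|^2+|e|^2).$$
Since $\hat f_n$ is linear in $y$, we can write $T(\hat f_n)-T(f)=\beta(f)+a'e$ with $\beta$ linear and $a\in R^n$. By (ii),
$$(\beta(f)+a'e)^2\le CV_n(T)(\lambda\|f\|^2+|e|^2)\quad\text{for all }f\text{ and }e.$$
Taking $e=0$ bounds the squared bias by $C\lambda\|f\|^2V_n(T)$. Taking $f=0$ gives $|a|^2\le CV_n(T)$, which bounds the variance $\sigma^2|a|^2$.

(iv) The upper bound follows from (iii). For the lower bound, fix $g\ne0$ and consider the submodel $f=\theta g$, $|\theta|\le\delta/\|g\|$. Its Fisher information is $\mathcal I\sum g(t_i)^2$. The squared cosine prior on this interval has information $\pi^2\|g\|^2/\delta^2$. By the van Trees inequality (Gill and Levit 1995), the Bayes risk for $\theta$ is at least the reciprocal of the sum of these two numbers. Since $\sigma^2\mathcal I\ge1$, the minimax risk for $T$ is at least
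$$\frac{T(g)^2}{\mathcal I\sum g(t_i)^2+\pi^2\lambda\|g\|^2/\sigma^2}\ge\frac{T(g)^2}{\pi^2\mathcal I\,S(g,0)}.$$
Maximize over $g$ and use (ii).

(v) The pair $(M_Q,z_Q)$ depends only on the observations in $Q$, and only nonzero pairs are stored. A point lies in at most $(N+1)^d$ cells of each level, and a cell has $(N+1)^d$ children. Hence an update, proceeding from level $J$ to level $0$, costs $C(J+1)$ operations.

In the same way, (2.7) yields all the nonzero vectors $D^\alpha\psi_Q(x)$ with $j(Q)\le J$. These give $D^\alpha\hat f_n(x)$ and the terms of $V_n(T)$ up to level $J$. A level $j>J$ contributes
$$\sum_{j(Q)=j}\ \sup_{P\ne0}\frac{(D^\alpha(\chi_QP)(x))^2}{\lambda4^{sj}\int_QP^2}\asymp\lambda^{-1}2^{-(2s-d-2|\alpha|)j}.$$
The upper bound here follows by scaling. For the lower bound take $P(t)=(t-x)^\alpha$ and a cell with $\chi_Q(x)\ge N^{-d}$. So the remaining terms of $V_n(T)$ have a sum $\asymp\lambda^{-1}2^{-(2s-d-2|\alpha|)J}$. $\square$

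## 3. Discussion.

The recursion (2.5) has a simple meaning. The matrix $M_R$ measures what the observations in $R$ tell us about the polynomial which approximates $f$ there. The polynomial on a parent cell differs from this one by an amount of size $\Lambda_R^{-1}$, in the sense of a covariance. So the information passed on is $(M_R^{-1}+\Lambda_R^{-1})^{-1}$ when $M_R$ is invertible, and it is divided among the parents in the proportions $p(Q,R)$. If every $\Lambda_R$ were infinite, nothing would be lost, and $M_Q$ would be the usual information matrix of local polynomial regression.

The theorem also covers a bounded region $\Omega$, with the norm of a function on $\Omega$ taken to be the least norm of an extension. Indeed, a functional on that space is a functional on $W$ with the same minimax risk. In particular it covers Li's space $W_2^m[0,1]$, whose usual norm is equivalent to this one.

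Next consider kriging. The reproducing kernel $G$ of $W$ is a Matérn covariance of smoothness $s-d/2$. Under a Gaussian prior with covariance $\delta^2G$, normal errors and $\lambda=\sigma^2/\delta^2$, the posterior variance of $T$ is $\sigma^2\omega_n(T)^2$. Thus (ii) says that the posterior covariance is equivalent, as a quadratic form, to
$$\sigma^2\sum_Q\psi_Q(x)'A_Q^{-1}\psi_Q(t).$$
Each term is supported in one cell and depends only on the design points in that cell. Statement (i) gives a corresponding result for the data. Let $\mathbf G$ be the matrix $(G(t_i,t_k))$, and let $\mathbf H$ be the matrix which maps $y$ to $(\hat f_n(t_i))_{i\le n}$.

**Corollary 3.1.** *For $s>d/2$, every design, every $\lambda>0$ and every $J$ satisfying (2.3), the matrix $\mathbf H$ is symmetric and can be applied to a vector in $Cn(J+1)$ operations. In the order of quadratic forms,*
$$C^{-1}\lambda(\mathbf G+\lambda I)^{-1}\le I-\mathbf H\le C\lambda(\mathbf G+\lambda I)^{-1}.$$

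Proof. By (2.8), $\mathbf H$ is symmetric and $q(y)=y'(I-\mathbf H)y$. Also $\min_fS(f,y)=\lambda y'(\mathbf G+\lambda I)^{-1}y$. Apply (i) and (v). $\square$

With $I-\mathbf H$ as preconditioner, the conjugate gradient method therefore solves the exact kriging equations to relative error $\epsilon$ in the energy norm in $C\log(2/\epsilon)$ steps. Each step needs one product with $\mathbf G$ and one with $\mathbf H$. The number of steps is bounded independently of $n$, $\lambda$ and the design. Since the design may be dilated, the bound is also independent of the range parameter of the covariance.

We can also treat exact interpolation. Let $\zeta$ be a fixed smooth function with $\zeta(0)=1$, supported in $|x|<1/2$.

**Corollary 3.2.** *Let $s>d/2$, and suppose $|t_i-t_k|\ge\eta$ for $i\ne k$, where $0<\eta\le1$. Take $\lambda=\eta^{2s-d}$ and the least $J$ satisfying (2.3), and put*
$$g=\hat f_n+\sum_{i=1}^n(y_i-\hat f_n(t_i))\,\zeta((\cdot-t_i)/\eta).$$
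*Then $g$ is linear in $y$, it interpolates the data, and*
$$\min\{\|f\|^2:f(t_i)=y_i,\ i\le n\}\asymp\|g\|^2\asymp q(y)/\lambda.$$
*The number $q(y)$ can be computed in $Cn\log(2n/\eta)$ operations.*

Proof. Write $g=\hat f_n+h$ and $r^2=\sum(y_i-\hat f_n(t_i))^2$. The terms of $h$ have disjoint supports, so $\|h\|_u^2\le C\eta^{d-2u}r^2$ for $u=0$ and $u=m+1$. By Hölder's inequality the same holds for $u=s$; that is, $\lambda\|h\|^2\le Cr^2$. Hence $\lambda\|g\|^2\le CS(\hat f_n,y)\le Cq(y)$. On the other hand, any interpolant $f$ satisfies $q(y)\le CS(f,y)=C\lambda\|f\|^2$. $\square$

This is a counterpart, for $p=2$ and all $d$, of the result of Fefferman, Israel and Luli (2016). It is weaker in one respect: their operation count does not involve $\eta$.

Two further limitations should be noted. We have not evaluated the constants, which may be large when $s$ or $d$ is large. Also, $s$ and $\lambda$ are taken as given, and we do not study their choice from the data.

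## 4. Consistent regions.

Now let the design be an infinite sequence, and fix any $\lambda>0$. Following Li (1982a), call $T$ a *consistently estimable bounded linear* (c.e.b.l.) functional if there are estimators, based on the first $n$ observations, which converge in probability to $T(f)$ for every $f\in W$. Put
$$\mathcal B=\Big\{f\in W:\sum_{i=1}^\infty f(t_i)^2<\infty\Big\}.$$
We use one implication from Theorem 2.1 of that paper: under (2.1), every c.e.b.l. functional vanishes on $\mathcal B$.

Write $M_Q^{n,J}$ for the matrices (2.5), and let $J>j(Q)$. By (2.6), $M_RK_R$ increases with $M_R$ and is bounded above by both $M_R$ and $\Lambda_R$. Hence $M_Q^{n,J}$ increases with $n$ and is at most $\sum_Rp(Q,R)\Lambda_R$. It decreases with $J$, because raising $J$ by one replaces each starting matrix, which by (2.2) is of the form $\sum_Rp(\cdot,R)M_R$, by $\sum_Rp(\cdot,R)M_RK_R$. Thus the limits

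$$(4.1)\qquad M_Q^*=\lim_{n\to\infty}\lim_{J\to\infty}M_Q^{n,J}$$

exist, and they satisfy the last line of (2.5) at every level. Define $A_Q^*$ and $K_Q^*$ from them by (2.4). Let $\psi_Q^{(j)}$ be the result of running (2.7) with the matrices $K_R^*$ and with $j$ in place of $J$.

By a diagonal argument, choose $J_n\to\infty$ satisfying (2.3) such that $M_Q^{n,J_n}\to M_Q^*$ for every cell.

**Lemma 4.1.** *The limit $\psi_Q^*=\lim_j\psi_Q^{(j)}$ exists in $W$, and its components belong to $\mathcal B$. Along the sequence $(n,J_n)$, $\psi_Q$ converges weakly to $\psi_Q^*$. For $P\in\mathcal P$ and $|\alpha|<s-d/2$,*

$$(4.2)\qquad \sup_x|D^\alpha(\psi_Q^{*\prime}P-\chi_QP)(x)|^2\le C\lambda^{-1}2^{-(2s-d-2|\alpha|)j(Q)}M_Q^*[P].$$

Proof. For large $n$, let $F^n$ be the array for $(n,J_n)$ with innovation $P$ at every path ending at $Q$, and innovation $0$ elsewhere. Then $\bar F^n=\psi_Q'P$ by Lemma 2.3, and $\bar F^n_{j(Q)}=\chi_QP$. By Lemma 2.2,
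$$\mathcal S(F^n,0)=A_Q[P],\qquad \sum_{j>j(Q)}\mathcal E_j(F^n)\le M_Q[P].$$
Each nonzero entry of $F^n$ is a finite product of matrices $K_R$ applied to $P$. So $F^n$ converges entrywise to the array $F^*$ formed in the same way from the $K_R^*$. By Fatou's lemma, $\mathcal E(F^*)<\infty$ and $\sum_{j>j(Q)}\mathcal E_j(F^*)\le M_Q^*[P]$.

For $j\ge j(Q)$, (2.7) and (2.10) give $\bar F_j^*=\psi_Q^{(j)\prime}P$. Lemma 2.1 therefore shows that the limit exists, and (4.2) follows from (2.11) and Lemma 1 of the Appendix.

The sequence $F^n$ is bounded and converges entrywise in the Hilbert space with squared norm $\mathcal E$, so it converges weakly there. Since $F\mapsto\bar F$ is bounded, $\psi_Q'P\to\psi_Q^{*\prime}P$ weakly in $W$, and hence pointwise. Finally, $\sum_{i\le n}\bar F^n(t_i)^2\le CA_Q[P]$ by Lemma 2.1. Fatou's lemma gives $\psi_Q^{*\prime}P\in\mathcal B$. $\square$

**Theorem 4.1.** *Assume (1.1) and (2.1). For each $n$ let $J$ be any integer satisfying (2.3). For a bounded linear functional $T$, the following are equivalent:*

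(i) *$T$ is a c.e.b.l. functional.*

(ii) *$T(\psi_Q^*)=0$ for every cell $Q$.*

(iii) *$V_n(T)\to0$.*

(iv) *$E(T(\hat f_n)-T(f))^2\to0$ for every $f\in W$.*

Proof. "(i) ⇒ (ii)" follows from Li's theorem and Lemma 4.1. "(iii) ⇒ (iv)" is Theorem 2.1(iii), and "(iv) ⇒ (i)" is immediate.

"(ii) ⇒ (iii)". By Theorem 2.1(ii) the choice of $J$ is immaterial, so take $J=J_n$. Each term of $V_n(T)$ tends to zero, because $T(\psi_Q)\to0$ and $A_Q^{-1}\le\Lambda_Q^{-1}$. It remains to bound the tails uniformly in $n$.

Put $\tau_Q=T(\chi_Q\phi)$. Lemma 1 of the Appendix gives, by duality, $\sum_Q\Lambda_Q^{-1}[\tau_Q]<\infty$. Let $\mathcal C$ be a finite set of cells which contains all the parents of its members. If the innovations of $F$ vanish on the paths ending in $\mathcal C$, so do its increments. By (2.11),
$$T(\bar F)^2=\Big(\sum_{Q\notin\mathcal C}\tau_Q'\bar\Delta_Q\Big)^2\le\mathcal E(F)\sum_{Q\notin\mathcal C}\Lambda_Q^{-1}[\tau_Q].$$
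Maximize over such arrays with $\mathcal S(F,0)\le1$, as in the proof of Theorem 2.1(ii). We obtain
$$\sum_{Q\notin\mathcal C}A_Q^{-1}[T(\psi_Q)]\le\sum_{Q\notin\mathcal C}\Lambda_Q^{-1}[\tau_Q].$$
The right side does not depend on $n$, and is arbitrarily small for large $\mathcal C$. $\square$

For derivatives at a point, the matrices (4.1) alone decide the question. Fix $x$, and for each $j$ choose a cell $Q_j$ of level $j$ with $\chi_{Q_j}(x)\ge N^{-d}$.

**Theorem 4.2.** *Assume (1.1) and (2.1), and let $T(f)=\sum_{|\alpha|\le k}c_\alpha D^\alpha f(x)$ with $k<s-d/2$. Then $T$ is a c.e.b.l. functional if and only if*
$$v_j=\sup\{T(P)^2:P\in\mathcal P,\ M_{Q_j}^*[P]\le1\}\longrightarrow0.$$

When $M_{Q_j}^*$ is invertible, $v_j=T(\phi)'(M_{Q_j}^*)^{-1}T(\phi)$. So the criterion has the form of the classical one for least squares, with the shrinking of the cell in place of the growth of the sample.

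Proof. Suppose $T$ is c.e.b.l. Let $Q=Q_j$, $P\in\mathcal P$ and $h=\psi_Q^{*\prime}P-\chi_QP$. Take a smooth, compactly supported $\theta$ whose derivatives at $x$ agree with those of $1/\chi_Q$ up to order $k$. Then $\theta\psi_Q^{*\prime}P\in\mathcal B$, so
$$0=T(\theta\psi_Q^{*\prime}P)=T(P)+T(\theta h).$$
Since $\chi_Q(x)\ge N^{-d}$, we have $|D^\beta\theta(x)|\le C2^{j|\beta|}$ for $|\beta|\le k$. Leibniz's rule and (4.2) give
$$T(P)^2\le C\Big(\sum|c_\alpha|\Big)^2\lambda^{-1}2^{-(2s-d-2k)j}M_Q^*[P].$$
Hence $v_j\to0$.

Conversely, suppose $v_j\to0$, and let $f\in\mathcal B$. Apply (2.13) to the array of Lemma 2.1(b) and pass to the limit along $(n,J_n)$. This gives, for all $j$,
$$M_{Q_j}^*[\Pi_{Q_j}f]\le C\Big(\lambda\|f\|^2+\sum_{i=1}^\infty f(t_i)^2\Big).$$
It follows that $T(\Pi_{Q_j}f)\to0$.

Now $f$ is of class $C^k$, so on $Q_j$ it differs by $o(2^{-jk})$ from its Taylor polynomial of degree $k$ at $x$. The same is then true of $\Pi_{Q_j}f$. By scaling and the equivalence of norms on $\mathcal P$, $T(\Pi_{Q_j}f)\to T(f)$. Thus $T$ vanishes on $\mathcal B$, and in particular on every $\psi_Q^*$. Theorem 4.1 applies. $\square$

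On the line, Li's criterion uses only the raw moments of the design. In the plane these cannot replace the $M_Q^*$.

**Example 1.** Let $d=2$ and $s>2$, and let the design be a dense sequence on the curve $v=e^{-1/u}$, $0<u\le1$. No nonzero polynomial vanishes on an arc of this curve. Hence $\sum P(t_i)^2$ diverges over every neighborhood of the origin, for every nonzero polynomial $P$ of any degree. Yet $v-e^{-1/u}1_{\{u>0\}}$, multiplied by a smooth cutoff, vanishes on the design and has $\partial f/\partial v=1$ at the origin. This derivative is therefore not consistently estimable.

Li (1982a) also asked whether the c.e.b.l. derivatives at single points span a dense subspace of all c.e.b.l. functionals. In the plane they need not, so Theorem 4.1 cannot be reduced to Theorem 4.2.

**Example 2.** Let $d=s=2$. For each $j\ge1$, observe $4^j$ times at each point $(k4^{-j},2^{-j})$, $0\le k\le4^j$. Functions in $W$ are Hölder continuous of order $3/4$. Hence every $f\in\mathcal B$ satisfies $\sup_{0\le u\le1}|f(u,2^{-j})|=o(2^{-j})$. The bounded functional
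$$T(f)=\frac d{dv}\int_0^1f(u,v)\,du\,\Big|_{v=0}$$
therefore vanishes on $\mathcal B$ and is c.e.b.l. On this space the only bounded derivatives at a point are those of order zero, and they are c.e.b.l. only on $[0,1]\times\{0\}$. A function equal to $v$ near this segment is annihilated by all of them but has $T(f)=1$.

For Li's own space $W_2^m[0,1]$ the answer is affirmative. This is an instance of the spectral synthesis of ideals (see Khanin 1984), and a direct argument is short. Let $f$ be annihilated by all the c.e.b.l. derivatives, and let $Z$ be the compact set of limiting points of degree $m-1$, in Li's sense. Then $f,\ldots,f^{(m-1)}$ vanish on $Z$. So $f$ is the sum, in norm, of its restrictions to the components of $[0,1]\setminus Z$.

Near an endpoint $a\in Z$ of a component we have $f^{(k)}(t)=o(|t-a|^{m-k-1/2})$ for $k<m$. Each restriction is therefore a limit of its products with smooth cutoffs vanishing near $Z$. The support of such a product contains only finitely many limiting points, since their accumulation points lie in $Z$. At one of exact degree $k$, say $t^*$, we have $f(t)=O(|t-t^*|^{k+1})$, while $\sum(t_i-t^*)^{2k+2}$ converges over some neighborhood. The products thus lie in $\mathcal B$, and every c.e.b.l. functional annihilates $f$. The density follows from the Hahn–Banach theorem.

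## Appendix. Two properties of local polynomials.

Both lemmas are standard (DeVore and Popov 1988, Oswald 1994). We include proofs in the form needed above. They use $d/2<s<m+1$ and the bounded overlap of the cells of each level.

**Lemma 1.** *Let $U_Q\in\mathcal P$ satisfy $a^2=\sum_Q4^{sj(Q)}\int_QU_Q^2<\infty$, and put $g_j=\sum_{j(Q)=j}\chi_QU_Q$. Then $\sum g_j$ converges in $W$, with norm at most $Ca$. For $|\alpha|<s-d/2$,*
$$\sum_{i>j}\sup|D^\alpha g_i|\le C2^{-(s-d/2-|\alpha|)j}a.$$

Proof. Let $a_j^2$ be the part of $a^2$ from level $j$. By scaling and the equivalence of norms on $\mathcal P$, a cell of level $j$ satisfies
$$|D^\alpha(\chi_QU_Q)|\le C2^{j(|\alpha|+d/2)}\|U_Q\|_{L^2(Q)}\quad\text{a.e., for }|\alpha|\le m+1.$$
Thus $\sup|D^\alpha g_j|\le C2^{-(s-d/2-|\alpha|)j}a_j$, which proves the last assertion.

The same bound gives $\|g_j\|_u\le C2^{j(u-s)}a_j$ for $u=0$ and $u=m+1$, and hence by Hölder's inequality for all $u$ between them. Put $\kappa=\min(s,m+1-s)>0$. For $i\le j$, the inner product in $W$ satisfies
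$$|\langle g_i,g_j\rangle|\le\|g_i\|_{s+\kappa}\|g_j\|_{s-\kappa}\le C2^{-\kappa(j-i)}a_ia_j.$$
So $\|\sum g_j\|^2\le C\sum a_j^2$ for sums over any finite set of levels, and the lemma follows. $\square$

**Lemma 2.** *For $f\in W$,*
$$\sum_Q4^{sj(Q)}\int_Q(f-\Pi_Qf)^2\le C\|f\|^2,\qquad \sup_{x\in Q}|f(x)-\Pi_Qf(x)|\le C2^{-(s-d/2)j(Q)}\|f\|.$$

Proof. Fix $j$, and let $g$ be the part of $f$ with frequencies $|\xi|\le2^j$. By the iterated Poincaré inequality, a cell of level $j$ satisfies
$$\|f-\Pi_Qf\|_{L^2(Q)}\le\|f-g\|_{L^2(Q)}+C2^{-j(m+1)}\|\nabla^{m+1}g\|_{L^2(Q)}.$$
Therefore
$$\sum_{j(Q)=j}\int_Q(f-\Pi_Qf)^2\le C\int\min\{1,(2^{-j}|\xi|)^{2m+2}\}\,|\mathcal Ff(\xi)|^2d\xi.$$
Multiplying by $4^{sj}$ and summing over $j\ge0$ gives the first inequality.

For the second, let $x\in Q$ and choose successive children $Q=R_j\supset R_{j+1}\supset\cdots$, all containing $x$. The projections reproduce constants and are uniformly bounded in the supremum norm, so $\Pi_{R_i}f(x)\to f(x)$ by continuity. Moreover,
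$$|\Pi_{R_{i+1}}f(x)-\Pi_{R_i}f(x)|\le C2^{id/2}\|f-\Pi_{R_i}f\|_{L^2(R_i)}\le C2^{-(s-d/2)i}\|f\|.$$
Sum over $i\ge j$. $\square$
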